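# A Restarted Block Lanczos Method for the Extended Trust-Region Subproblem: Error Bounds under Quadratic Growth and a Deterministic Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Song and Yang bounded the error of the block Lanczos method for the extended trust-region (ETR) subproblem. Their convergence factor applies to one block step, which costs $r$ matrix-vector products, where $r$ is typically the number of linear constraints plus one. We give a restarted method that, after an initial block phase, approaches the Chebyshev factor per *single* product. We assume that the Lagrangian Hessian is positive definite on the orthogonal complement of the starting block, with Chebyshev factor $\rho$, and that the objective grows quadratically with condition number $\chi$. Both assumptions hold if the solution is unique and satisfies the second-order sufficient condition. With exact arithmetic and globally solved projected problems, the method attains the global optimal value to normalized accuracy $\epsilon$ in
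$$\frac{\ln(1/\epsilon)+(r-1)\ln\min\{\chi,1/\epsilon\}}{2\ln(1/\rho)}$$
products, plus an explicit remainder. The unrestarted method has $r\ln(1/\epsilon)$ in the numerator. We also prove that, in high dimension, no deterministic method improves this leading term.

**Key words.** extended trust-region subproblem, block Lanczos method, restarting, quadratic growth, matrix-vector complexity

**AMS subject classifications.** 90C20, 90C26, 90C60, 65K05

## 1. Introduction

The subject of this paper is the extended trust-region (ETR) subproblem
$$\min\ f(p):=\tfrac12p^TMp+q^Tp\quad\text{s.t.}\quad Ap=\beta,\quad Bp\le\gamma,\quad \|p\|\le\Delta. \tag{1}$$
Here $M\in\mathbb R^{n\times n}$ is symmetric and may be indefinite, and there are $m$ linear constraints in total. The feasible set $\Omega$ is assumed nonempty. We write $f^*$ for the optimal value and $\Omega^*$ for the set of global solutions.

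For fixed $m$, problem (1) is solvable in polynomial time [1, 11]. Its standard convex relaxations are exact only under additional conditions [3, 10, 12]. When $n$ is large, $M$ is usually accessed through products $p\mapsto Mp$, and we measure cost by their number.

For $m=0$, the Lanczos method of Gould et al. [8] has been analyzed in [4, 7, 13, 22]. In particular, Carmon and Duchi [4] proved a linear rate and a corresponding lower bound for deterministic methods. For linear systems, lower bounds are also available for randomized methods [6, 18].

For general $m$, Song and Yang [19] minimize $f$ over $\Omega\cap\mathcal K_k$, where $\mathcal K_k$ is the $k$th block Krylov subspace generated by $M$ and $[q,A^T,B^T]$. The block size is
$$r:=\operatorname{rank}[q,A^T,B^T]\le m+1.$$
Their main result [19, Theorem 4.2] states that the minimizer $p_k$ satisfies
$$f(p_k)-f^*\le\frac{\|M\|+2\sigma^*}{2(1-\tau)}\,d^2(p^*,\mathcal K_k), \tag{2}$$
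where $\sigma^*$ is the multiplier of the ball at $p^*\in\Omega^*$ and $\tau=\min_{p\in\Omega}\|p\|/\Delta<1$. It also contains a bound for $\|p_k-p^*\|$. If $M+\sigma^*I$ is positive definite with condition number $\kappa$, the right side of (2) decays like $\rho^{2k}$, where $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. After $N$ products, the guaranteed error is therefore of order $\rho^{2N/r}$. We know of no published improvement of this rate for the general problem (1).

We show that the division by $r$ in the exponent can be removed. Two assumptions, stated precisely in section 2, are used. First, the compression of $M+\sigma^*I$ to $\mathcal K_1^\perp$ has its spectrum in $[a,b]$ with $a>0$; from now on $\kappa=b/a$. Second, $f(p)-f^*\ge\frac a{2\chi}d^2(p,\Omega^*)$ on $\Omega$. Convexity, strong duality, and strict complementarity are not required. For $0<\epsilon<1$, put
$$\Lambda:=\ln\frac1\epsilon+(r-1)\ln\min\Big\{\chi,\frac1\epsilon\Big\}. \tag{3}$$
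Let $N_\epsilon$ be the least number of products with which a deterministic method finds $p\in\Omega$ with $f(p)-f^*\le\epsilon a\Delta^2$ on every such problem, in every dimension. Theorems 5.2 and 6.2 give
$$-3r\sqrt\kappa\ \le\ N_\epsilon-\frac{\Lambda}{2\ln(1/\rho)}\ \le\ 24\sqrt\kappa\,\big(r+\sqrt{r\Lambda}\big). \tag{4}$$

For $\kappa\ge2$, this determines $N_\epsilon$, including its leading constant, as $\Lambda/r\to\infty$. For fixed $r$, $\kappa$, and $\chi<\infty$, the cost as $\epsilon\to0$ is asymptotically the worst-case cost of one conjugate gradient solve. This is $r$ times smaller than the worst-case cost of the method in [19]. As in [19, Theorem 4.2], arithmetic is exact and the small projected problems are solved globally. The work spent on those problems is not counted.

The upper bound is attained by keeping one block Krylov subspace and repeatedly adding a short Krylov subspace generated by the current iterate. Related devices include augmented Krylov methods [17], and the sequential subspace and nested Lanczos methods for $m=0$ [9, 21]. Restarting under a growth condition is standard in convex optimization [16]. The new ingredient is a contraction estimate for (1) that holds at every feasible point, with a restart length independent of $r$ and $\chi$. The lower bound uses the resisting oracle idea of Nemirovski and Yudin [15] together with a volume argument.

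Section 2 collects notation and auxiliary facts. Section 3 shows how to restore feasibility of an approximation at little cost. The error bounds are proved in section 4, and section 5 describes the algorithm and counts its products. Section 6 contains the lower bounds, and section 7 lists open questions.

## 2. Notation and preliminary results

For positive definite $H$, let $\langle u,v\rangle_H=u^THv$, with norm $\|\cdot\|_H$. The distances from a point to a set in the $H$-norm and the Euclidean norm are $d_H$ and $d$. For a matrix $G$ and a subspace $\mathcal X$, let $\mathcal K_k(G,\mathcal X)=\mathcal X+G\mathcal X+\dots+G^{k-1}\mathcal X$. A vector in place of $\mathcal X$ stands for its span.

Let $\mathcal V$ be the range of $[q,A^T,B^T]$, of dimension $r\ge1$, and let $P$ be the orthogonal projector onto $\mathcal V^\perp$. Define
$$\widehat M:=PM|_{\mathcal V^\perp},\qquad \mathcal W:=PM\mathcal V.$$
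We split $p=y+z$ with $y\in\mathcal V$ and $z\in\mathcal V^\perp$. The linear constraints involve only $y$. Hence $\Omega$ meets every subspace $\mathcal S\supseteq\mathcal V$, and we denote by $p_{\mathcal S}$ any global minimizer of $f$ on $\Omega\cap\mathcal S$.

If a solution of (1) lies in $\mathcal V$, then every $p_{\mathcal S}$ is optimal. *We exclude this trivial case throughout.* Every solution $p^*=y^*+z^*$ then has $z^*\ne0$, and so $\|y^*\|<\Delta$.

**Lemma 2.1.** *Let $\|y\|<\Delta$, and let $y+z^\circ$ minimize $f$ on $\Omega\cap(y+\mathcal V^\perp)$. There is $\sigma\ge0$ such that $\widehat M+\sigma I\succeq0$, $(\widehat M+\sigma I)z^\circ=-PMy\in\mathcal W$, and*
$$f(y+z)-f(y+z^\circ)=\tfrac12(z-z^\circ)^T(\widehat M+\sigma I)(z-z^\circ)+\tfrac\sigma2\big(\|z^\circ\|^2-\|z\|^2\big) \tag{5}$$
*for all $z\in\mathcal V^\perp$. The last term is nonnegative if $y+z\in\Omega$.*

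*Proof.* We have $f(y+z)=f(y)+(PMy)^Tz+\frac12z^T\widehat Mz$. Thus $z^\circ$ solves a classical trust-region problem of radius $(\Delta^2-\|y\|^2)^{1/2}>0$. Its global optimality conditions [5, Corollary 7.2.2] give $\sigma\ge0$ with the first two properties and with $\sigma(\Delta-\|y+z^\circ\|)=0$. Substituting for $PMy$ gives (5), and complementarity gives the last assertion. ∎

For $p^*\in\Omega^*$, we denote this number by $\sigma^*$ and put $H:=\widehat M+\sigma^*I$. Since $z^*\ne0$, the number $\sigma^*$ is determined by $p^*$. Applying $P$ to the KKT equation shows that it is the multiplier in (2).

*Assumption 2.1.* There are $0<a<b$ such that $aI\preceq H\preceq bI$ for every $p^*\in\Omega^*$.

*Assumption 2.2.* For some $\chi\in[1,\infty]$,
$$f(p)-f^*\ge\frac a{2\chi}\,d^2(p,\Omega^*)\qquad\forall p\in\Omega. \tag{6}$$

Since $H\succeq0$ always holds, Assumption 2.1 only rules out singular $H$. The value $\chi=\infty$ makes Assumption 2.2 void. We allow it because quadratic growth can fail even for $m=0$ [14].

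**Lemma 2.2.** *If (1) has a unique solution and the standard second-order sufficient condition holds there, then Assumptions 2.1 and 2.2 hold with $\chi<\infty$.*

*Proof.* The second-order sufficient condition implies quadratic growth near $p^*$ [2, Theorem 3.63]. By uniqueness and compactness, there is $\mu>0$ with $f(p)-f^*\ge\frac\mu2\|p-p^*\|^2$ on all of $\Omega$.

Take a unit vector $v\in\mathcal V^\perp$ with $v^Tz^*\ne0$, and let $z=z^*-2(v^Tz^*)v$. Then $\|z\|=\|z^*\|$, so $y^*+z\in\Omega$, and (5) yields $v^THv\ge\mu$. Such vectors are dense in the unit sphere of $\mathcal V^\perp$, so $H\succeq\mu I$. Take $a=\lambda_{\min}(H)$ and $\chi=a/\mu$. ∎

If KKT multipliers exist and $aI\preceq M+\sigma^*I\preceq bI$ on the whole space, then strong convexity of the Lagrangian gives both assumptions with $\chi=1$.

### 2.1. Block Krylov subspaces

Let $\mathcal K_k=\mathcal K_k(M,\mathcal V)$ and $\mathcal Z_k=\mathcal K_k(\widehat M,\mathcal W)$. From $\mathcal K_{k+1}=\mathcal V+PM\mathcal K_k$, induction gives
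$$\mathcal K_{k+1}=\mathcal V\oplus\mathcal Z_k.$$
Let $\psi$ be a polynomial of degree at most $k$. Then $\psi(\lambda)-\psi(-s)$ is divisible by $\lambda+s$, and therefore
$$(H+sI)z\in\mathcal W\quad\Longrightarrow\quad\psi(H)z-\psi(-s)z\in\mathcal Z_k. \tag{7}$$
By Lemma 2.1, this applies to $z=z^*$ with $s=0$.

### 2.2. Chebyshev polynomials

Put
$$\kappa=\frac ba,\qquad \rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \xi=\ln\frac1\rho,\qquad j=\lceil\sqrt\kappa\rceil.$$
Then $\xi\ge2/\sqrt\kappa$, $\rho^j\le e^{-2}$, and $2\le j\le2\sqrt\kappa$. With $\mathscr T_k$ the Chebyshev polynomial of the first kind, define
$$\pi_k(\lambda)=\frac{\mathscr T_k\big(\frac{b+a-2\lambda}{b-a}\big)}{\mathscr T_k\big(\frac{b+a}{b-a}\big)},\qquad \varphi(\lambda)=\frac{b\,[1-\mathscr T_j(1-2\lambda/b)]}{2j^2\lambda},\qquad \omega_k=\pi_{k-2j}\,\varphi^2\quad(k\ge2j).$$
These are polynomials of degrees $k$, $j-1$, and $k-2$. Each equals $1$ at $\lambda=0$.

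**Lemma 2.3.** (i) *On $[a,b]$, we have $|\pi_k(\lambda)|\le2\rho^k$ and $|\omega_k(\lambda)|\le2\rho^{k-2j}(a/\lambda)^2$.*

(ii) *If $k\ge2j$, $l\le k$, and $|s|\le\sqrt{ab}/(2k)$, then $|\omega_k(-s)|\le\sqrt e$ and $\pi_l(-s)\ge\frac12$.*

*Proof.* (i) The denominator of $\pi_k$ equals $\cosh k\xi\ge\rho^{-k}/2$. Also, $0\le\varphi(\lambda)\le b/(j^2\lambda)\le a/\lambda$ on $[a,b]$.

(ii) The roots of $\pi_k$ lie in $(a,b)$, and
$$-\pi_k'(0)=\frac{k\tanh k\xi}{\sqrt{ab}}\le\frac k{\sqrt{ab}}.$$
Next, $\varphi(b\sin^2x)=\sin^2(jx)/(j^2\sin^2x)$. Hence the roots of $\varphi$, with multiplicity, are $b\sin^2(i\pi/j)$ for $1\le i<j$, and
$$-\varphi'(0)=\frac{j^2-1}{3b}\le\frac j{\sqrt{ab}}.$$
Each of $\omega_k(-s)$ and $\pi_l(-s)$ is thus a product $\prod_i(1+s/\lambda_i)$ with $\lambda_i>0$ and $\sum_i|s|/\lambda_i\le\frac12$. Such a product lies in $[\frac12,\sqrt e]$. ∎

## 3. Restoring feasibility

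An approximation to $z^*$ may be too long, in which case it is infeasible. If it is too short, it incurs the last term of (5). For $m=0$, Carmon and Duchi [4] correct the length by rescaling. Our approximations will not come from a single Krylov sequence, and we correct them along an approximation to $H^{-1}z^*$. The resulting bound has an absolute constant.

**Theorem 3.1.** *Suppose that Assumption 2.1 holds, and let $p^*\in\Omega^*$. Let $\mathcal S=\mathcal V\oplus\mathcal Z$, where $\mathcal Z$ is a subspace with $\mathcal Z_{4j}\subseteq\mathcal Z\subseteq\mathcal V^\perp$. Then*
$$f(p_{\mathcal S})-f^*\le d_H^2(z^*,\mathcal Z). \tag{8}$$

*Proof.* Let $v=H^{-1}z^*$. Let $\tilde z$ and $w$ be the $H$-orthogonal projections of $z^*$ and $v$ onto $\mathcal Z$. Put $g=\tilde z-z^*$ and $\eta=\|g\|_H=d_H(z^*,\mathcal Z)$.

The polynomial $(1-\pi_{2j}(\lambda))^2/\lambda$ has degree $4j-1$ and vanishes at $0$. By (7), $(I-\pi_{2j}(H))^2v\in\mathcal Z$. Likewise, $z^*-\omega_{4j}(H)z^*\in\mathcal Z$. Since $2\rho^{2j}<0.04$, Lemma 2.3(i) gives
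$$\|v-w\|_H\le\|\pi_{2j}(H)(2I-\pi_{2j}(H))v\|_H\le0.1\|v\|_H,$$
$$\eta\le\|\omega_{4j}(H)Hv\|_H\le0.1a\|v\|_H.$$
In particular, $\|w\|_H\ge0.9\|v\|_H>0$.

Let $u=w/\|w\|_H$. Using $z^*=Hv$ and $\langle w,g\rangle_H=0$, we obtain
$$F(x):=\|\tilde z+xu\|^2-\|z^*\|^2=2\langle v-w,g\rangle_H+2x\|w\|_H+\|g+xu\|^2.$$
The last term lies between $0$ and $(\eta^2+x^2)/a$. Consequently,
$$F(\eta)\ge(-0.2+1.8)\eta\|v\|_H\ge0,\qquad F(-\eta)\le(0.2-1.8+0.2)\eta\|v\|_H\le0.$$
So $F(x)=0$ for some $|x|\le\eta$. The point $y^*+\tilde z+xu$ belongs to $\Omega\cap\mathcal S$. By (5), its objective value is $f^*+\frac12(\eta^2+x^2)\le f^*+\eta^2$. ∎

## 4. Error bounds

We first consider a single projection, and then the effect of a restart.

### 4.1. Error bounds for one projection

**Theorem 4.1.** *Let $\mathcal S\supseteq\mathcal V$ be a subspace, let $p^*\in\Omega^*$, and put $L=\lambda_{\max}(\widehat M)+2\sigma^*$.*

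(i) *We have $0\le f(p_{\mathcal S})-f^*\le\frac L2\,d^2(p^*,\mathcal S)$.*

(ii) *Under Assumptions 2.1 and 2.2 with $\chi<\infty$, we have $d(p_{\mathcal S},\Omega^*)\le\sqrt{\chi L/a}\;d(p^*,\mathcal S)$.*

(iii) *Under Assumption 2.1, if $k\ge4j$ and $\mathcal S\supseteq\mathcal K_{k+1}$, then*
$$f(p_{\mathcal S})-f^*\le4a\Delta^2\rho^{2(k-2j)}. \tag{9}$$

*Proof.* The orthogonal projection of $p^*$ onto $\mathcal S$ has the form $y^*+\bar z$, with
$$\|z^*\|^2-\|\bar z\|^2=\|z^*-\bar z\|^2=d^2(p^*,\mathcal S).$$
It is feasible, and (5) gives (i). Part (ii) follows from (i) and (6). For (iii), (7) and Lemma 2.3(i) give
$$d_H(z^*,\mathcal Z_k)\le\|\omega_k(H)z^*\|_H\le2\sqrt a\,\rho^{k-2j}\|z^*\|, \tag{10}$$
and we apply (8). ∎

*Remark 4.1.* Part (i) removes the factor $1/(1-\tau)$ from (2); the observation behind it is implicit in [19, Lemma 4.1].

Part (ii) involves the global constant $\chi$, while [19, Theorem 4.2(ii)] uses only local second-order information. The latter statement is not correct as written. Consider
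$$f(y,z)=\tfrac12y(1-y)+\tfrac12z^2-\eta yz+\tfrac14\eta^2y,\qquad 0\le y\le1,\qquad\Delta=2,$$
on $\mathbb R^2$, with small $\eta>0$. The unique solution is $p^*=(1,\eta)$, and $d(p^*,\mathcal K_1)=\eta$. We have $\tau=\sigma^*=0$, and adding $2e_1e_1^T$ to $M$ makes its smallest eigenvalue $1-\eta$. Thus the bound claimed in [19] for $\|p_1-p^*\|$ is $O(\eta)$. However, $p_1=0$, so $\|p_1-p^*\|>1$.

### 4.2. Error bounds for a restart

The next theorem is the central estimate of the paper. Its point is that $\chi$ multiplies only the term involving the block depth $k$, whose cost is paid once.

**Theorem 4.2.** *Suppose that Assumptions 2.1 and 2.2 hold with $\chi<\infty$. Let $k\ge4j$ and $1\le l\le k$. For any $p=y+z\in\Omega$, let $\mathcal S=\mathcal K_{k+1}+\mathcal K_{l+1}(\widehat M,z)$. Then*
$$f(p_{\mathcal S})-f^*\le\Big(10\rho^l+7\sqrt{\chi/\kappa}\;k\rho^{k-2j}\Big)^2\big(f(p)-f^*\big). \tag{11}$$

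*Proof.* Put $\delta=f(p)-f^*$ and $\mathcal Z=\mathcal Z_k+\mathcal K_{l+1}(\widehat M,z)$. Let $p^\circ=y+z^\circ$ minimize $f$ on $\Omega\cap(y+\mathcal V^\perp)$. Let $p^*$ be a point of $\Omega^*$ nearest to $p^\circ$, and let $\sigma^*$ and $H$ correspond to $p^*$. Since $f(p^\circ)\le f(p)$, (6) gives
$$\sqrt a\,\|z^\circ-z^*\|\le\sqrt{2\chi\delta}. \tag{12}$$
By Theorem 3.1, it suffices to prove
$$d_H(z^*,\mathcal Z)\le10\rho^l\sqrt\delta+2\rho^{k-2j}\Big(1+\frac{2k}{\sqrt\kappa}\Big)\sqrt{2\chi\delta}. \tag{13}$$
Indeed, $k/\sqrt\kappa\ge4$ implies $2\sqrt2\,(1+2k/\sqrt\kappa)\le7k/\sqrt\kappa$.

If $\|y\|=\Delta$, then $z^\circ=0$, and (13) follows from (10) and (12). Otherwise, let $\sigma$ be given by Lemma 2.1 for $p^\circ$, and put $s=\sigma-\sigma^*$. Then $(H+sI)z^\circ\in\mathcal W$. Below, $\equiv$ denotes equality modulo $\mathcal Z_k$.

*Case 1: $|s|>\sqrt{ab}/(2k)$.* The polynomial $\psi(\lambda)=\omega_k(\lambda)(1+\lambda/s)$ has degree $k-1$ and satisfies $\psi(0)=1$ and $\psi(-s)=0$. Applying (7) to both $z^*$ and $z^\circ$ gives
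$$z^*\equiv\psi(H)(z^*-z^\circ).$$
On $[a,b]$, Lemma 2.3(i) yields
$$\sqrt\lambda\,|\psi(\lambda)|\le2\rho^{k-2j}\sqrt a\Big(1+\frac a{|s|}\Big)\le2\rho^{k-2j}\sqrt a\Big(1+\frac{2k}{\sqrt\kappa}\Big).$$
Together with (12), this proves (13).

*Case 2: $|s|\le\sqrt{ab}/(2k)$.* Now $|s|\le a/8$, so $H+sI\succeq\frac78H$. Since $f(p)-f(p^\circ)\le\delta$, Lemma 2.1 gives
$$\|z-z^\circ\|_H^2\le\tfrac{16}7\delta.$$
Let $c=\omega_k(-s)/\pi_l(-s)$. By Lemma 2.3(ii), $|c|\le2\sqrt e$. By (7),
$$c\,\pi_l(H)z^\circ\equiv\omega_k(-s)z^\circ\equiv\omega_k(H)z^\circ,\qquad z^*\equiv\omega_k(H)z^*.$$
It follows that
$$c\,\pi_l(H)z-z^*\equiv c\,\pi_l(H)(z-z^\circ)+\omega_k(H)(z^\circ-z^*).$$
The vector $c\,\pi_l(H)z$ lies in $\mathcal K_{l+1}(\widehat M,z)$. Hence, by Lemma 2.3(i) and (12),
$$d_H(z^*,\mathcal Z)\le4\sqrt{16e/7}\;\rho^l\sqrt\delta+2\rho^{k-2j}\sqrt{2\chi\delta}.$$
As $4\sqrt{16e/7}<10$, (13) holds again. ∎

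*Remark 4.2.* The proofs in sections 3 and 4 use only that the linear constraints restrict $y$ to a closed set. Under the same assumptions, they therefore apply to any closed constraint on $(Ap,Bp)$. An example is the CDT constraint $\|Ap-\beta\|\le\Delta'$, for which a block Lanczos method was given in [20].

## 5. Algorithm description

Theorem 4.2 leads to the following method.

**Algorithm 1.** Restarted block Lanczos method for the ETR subproblem.

**Input:** $M,q,A,\beta,B,\gamma,\Delta$, and positive integers $k,l$.

1. Compute an orthonormal basis of $\mathcal K_{k+1}$ and its image under $M$ by the block Lanczos process, dropping dependent vectors.
2. Let $p^{(0)}$ be a global minimizer of $f$ on $\Omega\cap\mathcal K_{k+1}$.
3. For $t=0,1,\dots$, perform the following cycle.
   - Build $\mathcal K_{l+1}(\widehat M,Pp^{(t)})$ by the single-vector Lanczos process.
   - Let $p^{(t+1)}$ be a global minimizer of $f$ on $\Omega\cap\big(\mathcal K_{k+1}+\mathcal K_{l+1}(\widehat M,Pp^{(t)})\big)$.

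Every projected problem is an ETR subproblem with at most $r(k+1)+l+1$ variables. The vector $Pp^{(t)}$ lies in the preceding subspace, so its image under $M$ is already known. Thus a cycle needs at most $l$ new products, and $p^{(t)}$ costs at most
$$r(k+1)+tl \tag{14}$$
products in total.

### 5.1. Convergence and cost

**Theorem 5.1.** *Suppose that Assumptions 2.1 and 2.2 hold with $\chi<\infty$, and that*
$$k\ge4j,\qquad\sqrt{\chi/\kappa}\;k\rho^{k-2j}\le\rho^l. \tag{15}$$
*Then, for all $t\ge0$,*
$$f(p^{(t)})-f^*\le\frac{a\Delta^2}{2\chi}\,(17\rho^l)^{2t},\qquad d(p^{(t)},\Omega^*)\le\Delta\,(17\rho^l)^t. \tag{16}$$

*Proof.* Condition (15) implies $\rho^{k-2j}\le\rho^l/(4\sqrt\chi)$. Hence $l\le k$, and (9) gives the first bound for $t=0$. By (11), each cycle multiplies the error in the objective by at most $(17\rho^l)^2$. The second bound follows from (6). ∎

The convergence factor for the solution is thus $17^{1/l}\rho$ per product. It tends to $\rho$ as $l$ grows, whatever the number of constraints.

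**Theorem 5.2.** *Suppose that Assumptions 2.1 and 2.2 hold. Let $0<\epsilon<1$, and let $\Lambda$ be given by (3). There are $k,l,t$, depending only on $r,\kappa,\chi,\epsilon$, for which Algorithm 1 attains $f(p^{(t)})-f^*\le\epsilon a\Delta^2$ with at most*
$$\frac\Lambda{2\xi}+24\sqrt\kappa\,\big(r+\sqrt{r\Lambda}\big) \tag{17}$$
*products.*

*Proof.* First let $\chi\ge1/\epsilon$, so that $\Lambda=r\ln(1/\epsilon)$. Take $t=0$ and $k=4j+\lceil\ln(1/\epsilon)/(2\xi)\rceil$. By (9), the error is at most $4\rho^{4j}\epsilon a\Delta^2\le\epsilon a\Delta^2$. The cost is at most $\Lambda/(2\xi)+r(4j+2)$, which is below (17).

Now let $\chi<1/\epsilon$. Put $\Lambda'=\ln(1/(\epsilon\chi))$, so that $\Lambda=r\ln\chi+\Lambda'$. Choose
$$h=\Big\lceil\sqrt{\Lambda/r}\Big\rceil,\qquad l=3jh,\qquad k=\Big\lceil\frac{\ln\chi}{2\xi}\Big\rceil+7jh,\qquad t=\Big\lceil\frac{\Lambda'}{\xi(2l-3j)}\Big\rceil.$$
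Since $\ln\chi\le h^2$, we have $k/\sqrt\kappa\le h^2/4+1+14h\le16h^2$. Moreover, $k-2j-l\ge\ln\chi/(2\xi)+2jh$. Therefore
$$\sqrt{\chi/\kappa}\;k\rho^{k-2j-l}\le16h^2e^{-4h}\le1,$$
and (15) holds. From $17^2<e^6\le\rho^{-3j}$ we get
$$(17\rho^l)^{2t}\le\rho^{(2l-3j)t}\le\epsilon\chi.$$
The required accuracy now follows from (16).

For the cost, note that $2l/(2l-3j)\le1+1/h$. Hence
$$r(k+1)\le\frac{r\ln\chi}{2\xi}+8jrh,\qquad tl\le3jh+\frac{\Lambda'}{2\xi}+\frac{\Lambda'}{2\xi h}.$$
The last term is at most $jrh$, because $\Lambda'\le rh^2$. So (14) is at most $\Lambda/(2\xi)+12jrh$. Finally, use $j\le2\sqrt\kappa$ and $h\le1+\sqrt{\Lambda/r}$. ∎

### 5.2. Choice of the parameters

The numbers $\kappa$ and $\chi$ need not be known if a constant factor in the cost is acceptable. Start from $p_{\mathcal V}$ and proceed in stages $i=0,1,\dots$. In stage $i$, set $k=l=2^i$, extend the block subspace to $\mathcal K_{k+1}$, and perform $r$ cycles from the current iterate. The objective never increases, because each subspace contains that iterate.

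**Corollary 5.3.** *Under Assumptions 2.1 and 2.2, for every $0<\epsilon<1$, this scheme attains $f(p)-f^*\le\epsilon a\Delta^2$ within $O(\sqrt\kappa\,(r+\Lambda))$ products. The implied constant is absolute.*

*Proof.* The stages up to depth $k$ cost at most $r(k+1)+2rk\le4rk$ products. Consider the first stage with $x:=k/\sqrt\kappa\ge c_0(1+\Lambda/r)$, where $c_0$ is a sufficiently large absolute constant. Then $k\ge8j$. By (9), the error after the first cycle of this stage is at most $a\Delta^2\rho^k$. This suffices if $\chi\ge1/\epsilon$.

Otherwise $\ln\chi\le\Lambda/r$, and the expression that is squared in (11) is at most
$$(10+7\sqrt\chi\,x)e^{-x/2}\rho^{k/2}\le\rho^{k/2}.$$
At the end of the stage, the error is at most $a\Delta^2\rho^{rk}\le\epsilon a\Delta^2$. ∎

## 6. Lower bounds

A *deterministic method with $N$ products* receives all data of (1) except $M$, together with $a,b,\chi$. It adaptively chooses at most $N$ vectors, obtains their images under $M$, and returns a feasible point. Its other computations are unrestricted, and its vectors need not lie in a Krylov subspace.

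### 6.1. A family of problems

Put $\alpha=\sqrt{1-\rho^2}$ and $\nu=(\sqrt a+\sqrt b)^2/4$. Then
$$\nu(1-\rho)^2=a,\qquad\nu(1+\rho)^2=b,\qquad\nu\alpha^2\ge\nu\alpha^4\ge a.$$
Write $p=(y,z)\in\mathbb R^r\times\mathbb R^{n-r}$, and fix $C\in\mathbb R^{(n-r)\times r}$ with orthonormal columns.

Call a pair $(S,E)$ of square matrices of order $n-r$ *admissible* if $S^TC=0$ and if $S^TS$ and $E$ are orthogonal projectors with mutually orthogonal ranges. Let $\mathcal D$ be the sum of these two ranges, with orthogonal projector $P_{\mathcal D}$. Define
$$H=\nu\big[(I-\rho S)^T(I-\rho S)+\rho^2E\big]=\nu\big[I-\rho(S+S^T)+\rho^2P_{\mathcal D}\big]. \tag{18}$$
Since $\|S\|\le1$, the first form gives $H\succeq aI$ and the second gives $H\preceq bI$.

Consider the problem
$$\min\ f(y,z)=\tfrac12z^THz-\nu\alpha\,z^TCy\quad\text{s.t.}\quad\sum_iy_i=1,\quad y\ge0,\quad\|p\|\le2. \tag{19}$$
It has block size $r$, and $\widehat M=H$. Because $S^TC=0$,
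$$2f(y,z)=\nu\|(I-\rho S)z-\alpha Cy\|^2+\nu\rho^2\|Ez\|^2-\nu\alpha^2\|y\|^2. \tag{20}$$
Let $e_1,\dots,e_r$ be the coordinate vectors of $\mathbb R^r$, and put
$$x_i=(I-\rho S)^{-1}Ce_i,\qquad f_0=-\nu\alpha^2/2.$$

**Lemma 6.1.** *Let $(S,E)$ be admissible.*

(i) *Every feasible point of (19) satisfies $f(y,z)\ge f_0+\frac12a\rho^2\sum_iy_i\|Ex_i\|^2$.*

(ii) *Let $0<\theta\le1$. Suppose that $Ex_{i^*}=0$ and that $\|Ex_i\|\ge\rho\theta$ for all $i\ne i^*$. Then $p^*=(e_{i^*},\alpha x_{i^*})$ is the unique solution, $f^*=f_0$, and Assumptions 2.1 and 2.2 hold with $\chi=24/(\rho^4\theta^2)$.*

*Proof.* (i) The function $\Phi(y)=\min_{z\in\mathbb R^{n-r}}f(y,z)$ is concave, so it suffices to bound each $\Phi(e_i)$. For any $w$, we have $\|w\|^2\ge\|Sw\|^2+\|Ew\|^2$. As $\rho^2+\alpha^2=1$, it follows that $\|w\|\ge\rho\|Sw\|+\alpha\|Ew\|$, and hence $\|(I-\rho S)w\|\ge\alpha\|Ew\|$. By (20),
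$$\frac2\nu\big(f(e_i,\alpha x_i+w)-f_0\big)\ge\alpha^2\|Ew\|^2+\rho^2\|\alpha Ex_i+Ew\|^2\ge\alpha^4\rho^2\|Ex_i\|^2.$$
Now use $\nu\alpha^4\ge a$.

(ii) The sum $x_i=Ce_i+\rho Sx_i$ is orthogonal, so $\|x_i\|^2\le1+\rho^2\|x_i\|^2$. Thus $\alpha\|x_i\|\le1$ and $\|p^*\|\le\sqrt2<2$. By (20) and (i), $f(p^*)=f_0=f^*$. The ball constraint is inactive, so $\sigma^*=0$.

It remains to prove quadratic growth about $p^*$, which also gives uniqueness. Let $p$ be feasible and put $\vartheta=1-y_{i^*}$. If $\vartheta\ge\frac12$, then (i) and $\|p-p^*\|^2\le(2+\sqrt2)^2<12$ give
$$f(p)-f_0\ge\frac{a\rho^4\theta^2}4\ge\frac{a\rho^4\theta^2}{48}\|p-p^*\|^2.$$

If $\vartheta\le\frac12$, then $\|y\|^2\le1-\vartheta$ and $\|y-e_{i^*}\|^2\le\vartheta$. The unconstrained minimizer of $f(y,\cdot)$ is $\zeta(y)=\nu\alpha H^{-1}Cy$, and $\zeta(e_{i^*})=\alpha x_{i^*}$. By (20),
$$\|\zeta(y')\|_H^2=-2\Phi(y')\le\nu\alpha^2\|y'\|^2\qquad\forall y'\in\mathbb R^r.$$
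Consequently, $2(f(p)-f_0)\ge\nu\alpha^2\vartheta+\|z-\zeta(y)\|_H^2$, and
$$\begin{aligned}a\|p-p^*\|^2&\le a\vartheta+2\|z-\zeta(y)\|_H^2+2\|\zeta(y-e_{i^*})\|_H^2\\&\le3\nu\alpha^2\vartheta+2\|z-\zeta(y)\|_H^2\le6\big(f(p)-f_0\big).\end{aligned}$$
In both cases, (6) holds with the stated $\chi$. ∎

### 6.2. A lower bound for deterministic methods

We construct $S$ and $E$ while the method runs. A vertex of the simplex is made nonoptimal once the method has learned enough about it. The last remaining vertex carries the solution.

**Theorem 6.2.** *Let $0<a<b$, $\chi\in[1,\infty]$, $r\ge1$, and $n\ge2(r+N+1)$. For every deterministic method with $N$ products, there is a problem (1) with block size $r$ and a unique solution, satisfying Assumptions 2.1 and 2.2, on which the output $p$ obeys*
$$f(p)-f^*\ge\frac{\rho^4}8\,a\Delta^2\min\Big\{\rho^{2N/r},\ \Big(\frac{\rho^4\chi}{24}\Big)^{r-1}\rho^{2N}\Big\}. \tag{21}$$
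*For $\chi=\infty$, the second entry is omitted. In particular, guaranteeing $f(p)-f^*\le\epsilon a\Delta^2$ on all such problems requires $N\ge\Lambda/(2\xi)-3r\sqrt\kappa$.*

*Proof.* Assume first that $\chi\ge24\rho^{-4}$. Put
$$\theta=\max\Big\{\rho^{N/r},\sqrt{24/(\rho^4\chi)}\Big\}\le1,\qquad\eta=\rho^N\theta^{1-r}\le\theta.$$
The minimum in (21) equals $\eta^2$.

*Step 1: Two operations.* Start with $S=E=0$. At each moment, let $g_i=(I-P_{\mathcal D})x_i$. Call a unit vector *fresh* if it is orthogonal to the columns of $C$, to the $z$-parts of all vectors submitted so far by the method, and to all earlier fresh vectors. The bound on $n$ ensures that one exists whenever it is needed. All other vectors in the construction lie in the span of the vectors just listed.

For a unit vector $u\perp\mathcal D$ in this span, we use two operations. Each preserves admissibility and adds $u$ to $\mathcal D$.

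- *Closing $u$* replaces $E$ by $E+uu^T$. The vectors $x_i$ do not change.
- *Advancing $u$* replaces $S$ by $S+u'u^T$, where $u'$ is fresh.

Substitution into $(I-\rho S)x_i=Ce_i$ shows that advancing has the effect
$$x_i\leftarrow x_i+\rho(u^Tx_i)u',\qquad g_i\leftarrow g_i+(u^Tg_i)(\rho u'-u). \tag{22}$$
In particular, it leaves $Ex_i$ unchanged.

By (18), both operations change $H$ by a linear combination of $uu^T$ and $u'u^T+uu'^T$. Thus neither changes $Hz$ for a vector $z$ that already lies in $\mathcal D$.

*Step 2: Answering the queries.* We maintain an index set $J$, initially $\{1,\dots,r\}$. For $i\in J$, let $h_i$ be the distance from $g_i$ to the span of $\{g_{i'}:i'\in J\setminus\{i\}\}$. Let $\mathrm{vol}$ be the $|J|$-dimensional volume of the parallelepiped spanned by $\{g_i:i\in J\}$. Initially, all these numbers equal $1$.

The linear map acting on the $g_i$ in (22) sends a vector $g\perp u'$ to one of squared length $\|g\|^2-\alpha^2(u^Tg)^2$. On the span of $\{g_i:i\in J\}$, one of its singular values therefore lies in $[\rho,1]$, and the others equal $1$. Hence an advance multiplies $\mathrm{vol}$ and each $h_i$ by at least $\rho$.

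To *remove* $i\in J$, we close the normalized component of $g_i$ orthogonal to the other $g_{i'}$, $i'\in J$, and delete $i$ from $J$. This has the following effects.

- From then on, $\|Ex_i\|$ is at least the value of $h_i$ at removal.
- Each remaining index $i'$ keeps its vector $g_{i'}$ and the property $Ex_{i'}=0$, and $h_{i'}$ does not decrease.
- The volume is divided by $h_i$.

Suppose that the method requests $M(y,z)=(-\nu\alpha C^Tz,\ Hz-\nu\alpha Cy)$. If $z\notin\mathcal D$, we advance the normalized component of $z$ orthogonal to $\mathcal D$. Now $z\in\mathcal D$, and we answer using the current $H$. By Step 1, this answer remains valid after all later operations. Then, as long as $|J|\ge2$ and some $h_i<\theta$, we remove such an index.

Before each query, either $|J|=1$ or all $h_i\ge\theta$. Hence every index removed in this way has $\rho\theta\le h_i<\theta$ at its removal.

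*Step 3: The final problem.* Let $p=(y,z)$ be the output. If $J=\{i^*\}$, there have been at most $N$ advances and exactly $r-1$ removals, so
$$\|g_{i^*}\|=\mathrm{vol}\ge\rho^N\theta^{1-r}=\eta.$$
If $|J|\ge2$, then all $h_i\ge\theta$. We remove all but one index $i^*$, and again $\|g_{i^*}\|\ge\theta\ge\eta$. In both cases, $Ex_{i^*}=0$ and $\|Ex_i\|\ge\rho\theta$ for $i\ne i^*$.

Let $u=g_{i^*}/\|g_{i^*}\|$. The final problem is obtained by advancing $u$, with a fresh vector $u'$ that is also orthogonal to the output $z$. This problem is consistent with all answers. By Lemma 6.1(ii) and $24/(\rho^4\theta^2)\le\chi$, it has a unique solution, satisfies both assumptions, and has $f^*=f_0$.

Let $\tilde f$ be the objective obtained by closing $u$ instead. The two matrices $H$ differ by a multiple of $u'u^T+uu'^T$. Since $z\perp u'$, we have $f(p)=\tilde f(p)$. After closing $u$, every index satisfies $\|Ex_i\|\ge\rho\eta$. Lemma 6.1(i), applied to $\tilde f$, therefore gives
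$$f(p)-f^*\ge\tfrac12a\rho^4\eta^2.$$
As $\Delta=2$, this is (21).

*Step 4: Small $\chi$.* If $1\le\chi<24\rho^{-4}$, replace the simplex in (19) by the equations $y=e_1$, and start with $J=\{1\}$. No index is removed, so $E=0$ and $\|g_1\|\ge\rho^N$ after the queries. The final problem satisfies $f-f_0=\frac12\|z-\alpha x_1\|_H^2$ on $\Omega$, so (6) holds with $\chi=1$. The comparison in Step 3 gives $f(p)-f^*\ge\frac12a\rho^{2N+2}$, which implies (21).

*Step 5: The number of products.* Suppose that the right side of (21) is at most $\epsilon a\Delta^2$. Whichever entry attains the minimum, taking logarithms yields
$$2N\xi\ge\Lambda-r(4\xi+\ln24).$$
Since $\xi\ge2/\sqrt\kappa$, we conclude that $N\ge\Lambda/(2\xi)-3r\sqrt\kappa$. ∎

Theorems 5.2 and 6.2 together prove (4).

### 6.3. A lower bound for the unrestarted method

The exponent $2N/r$ is a property of the method in [19], even when $\chi=1$. Let $n=rK$ with $K\ge2$. Define $Se_i=e_{i+r}$ for $i\le n-r$, and $Se_i=0$ otherwise. Take
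$$M=\nu(I-\rho S)^T(I-\rho S),\qquad q=-\nu\alpha e_1,\qquad\Delta=1,$$
with the constraints $e_i^Tp\le0$ for $2\le i\le r$.

Then $aI\preceq M\preceq bI$, and the unconstrained minimizer $p^*=\alpha\sum_{i=0}^{K-1}\rho^ie_{1+ir}$ is feasible, with $\|p^*\|<1$. Both assumptions hold with $\chi=1$. For $k\le K$, we have $\mathcal K_k=\operatorname{span}\{e_1,\dots,e_{kr}\}$, and so
$$f(p_k)-f^*\ge\frac a2\,d^2(p^*,\mathcal K_k)=\frac a2\big(\rho^{2k}-\rho^{2K}\big).$$
If $K$ is large enough that $\rho^{2K}\le\epsilon$, the unrestarted method needs at least $r\ln(1/(3\epsilon))/(2\xi)$ products to reach the error $\epsilon a\Delta^2$. As $\epsilon\to0$, this is asymptotically $r$ times the bound (17).

## 7. Conclusion and future work

Under Assumptions 2.1 and 2.2 with $\chi<\infty$, block steps are needed only until the error in the objective is of order $a\Delta^2/\chi$. Beyond that point, single-vector restarts converge to the global solution set at nearly the Chebyshev rate per product. The resulting count has the best possible leading term among deterministic methods, in the sense of (4). Without a growth assumption, the same results show that the unrestarted method of [19] already has the optimal leading term.

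Several questions remain. Our lower bound does not cover randomized methods, and our convergence rates do not cover singular $H$. We do not know whether the term $\sqrt{r\Lambda}$ in (4) is necessary. Finally, the analysis counts only products with $M$. The effects of rounding and of inexact solution of the projected problems, as well as the practical performance of Algorithm 1, remain to be studied.

## References

[1] D. Bienstock and A. Michalka, *Polynomial solvability of variants of the trust-region subproblem*, in Proceedings of the 25th ACM-SIAM Symposium on Discrete Algorithms, 2014, pp. 380–390.

[2] J. F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*, Springer, New York, 2000.

[3] S. Burer and B. Yang, *The trust region subproblem with non-intersecting linear constraints*, Math. Program., 149 (2015), pp. 253–264.

[4] Y. Carmon and J. C. Duchi, *Analysis of Krylov subspace solutions of regularized nonconvex quadratic problems*, in Advances in Neural Information Processing Systems 31, 2018; arXiv:1806.09222.

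[5] A. R. Conn, N. I. M. Gould, and P. L. Toint, *Trust-Region Methods*, SIAM, Philadelphia, 2000.

[6] M. Dereziński, E. N. Epperly, and R. A. Meyer, *The matrix-vector complexity of $Ax=b$*, arXiv:2602.04842, 2026.

[7] B. Feng and G. Wu, *On convergence of the generalized Lanczos trust-region method for trust-region subproblems*, arXiv:2207.12674, 2022.

[8] N. I. M. Gould, S. Lucidi, M. Roma, and P. L. Toint, *Solving the trust-region subproblem using the Lanczos method*, SIAM J. Optim., 9 (1999), pp. 504–525.

[9] W. W. Hager and S. Park, *Global convergence of SSM for minimizing a quadratic over a sphere*, Math. Comp., 74 (2005), pp. 1413–1423.

[10] N. Ho-Nguyen and F. Kılınç-Karzan, *A second-order cone based approach for solving the trust-region subproblem and its variants*, SIAM J. Optim., 27 (2017), pp. 1485–1512.

[11] Y. Hsia and R.-L. Sheu, *Trust region subproblem with a fixed number of additional linear inequality constraints has polynomial complexity*, arXiv:1312.1398, 2013.

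[12] V. Jeyakumar and G. Y. Li, *Trust-region problems with linear inequality constraints: Exact SDP relaxation, global optimality and robust optimization*, Math. Program., 147 (2014), pp. 171–206.

[13] Z. Jia and F. Wang, *The convergence of the generalized Lanczos trust-region method for the trust-region subproblem*, SIAM J. Optim., 31 (2021), pp. 887–914.

[14] R. Jiang and X. Li, *Hölderian error bounds and Kurdyka–Łojasiewicz inequality for the trust region subproblem*, Math. Oper. Res., 47 (2022), pp. 3025–3050.

[15] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[16] V. Roulet and A. d'Aspremont, *Sharpness, restart, and acceleration*, SIAM J. Optim., 30 (2020), pp. 262–289.

[17] Y. Saad, *Analysis of augmented Krylov subspace methods*, SIAM J. Matrix Anal. Appl., 18 (1997), pp. 435–449.

[18] O. Shamir, *A simple complexity lower bound for solving $Ax=b$*, arXiv:2609.10874, 2026.

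[19] L. Song and W. H. Yang, *A block Lanczos method for the extended trust-region subproblem*, SIAM J. Optim., 29 (2019), pp. 571–594.

[20] L. Song and W. H. Yang, *A block Lanczos method for the CDT subproblem*, J. Comput. Math., 37 (2019), pp. 240–260.

[21] L.-H. Zhang and C. Shen, *A nested Lanczos method for the trust-region subproblem*, SIAM J. Sci. Comput., 40 (2018), pp. A2005–A2032.

[22] L.-H. Zhang, C. Shen, and R.-C. Li, *On the generalized Lanczos trust-region method*, SIAM J. Optim., 27 (2017), pp. 2110–2142.
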